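\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mf}[2]{\langle\hspace{-2.5pt}\langle #1,#2\rangle\hspace{-2.5pt}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Max filtering with point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For unordered clouds of $n$ points on a line, the best max filter bank has Euclidean distortion $(\frac2\pi+o(1))n$.
We show that linear growth fails for clouds in $\R^k$ as soon as $k\geq2$: every max filter bank has distortion $\Omega(n^{19/18})$.
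This happens even though, for fixed $k$, any given pair of clouds is separated by some unit template by $\Omega(1/n)$ times their distance.
For fixed $k\geq2$, we also give banks of distortion $O(n^{\frac32-\frac1{2k+2}}\log n)$.
The lower bound combines transport duality with a random network of wires in the plane.
\end{abstract}

\section{Introduction}

A cloud of $n$ points in $\R^k$ is usually stored as a list whose order carries no information.
Before passing such data to an algorithm that expects Euclidean input, one would like to forget the order while roughly preserving distances.
Max filtering~\cite{CIMP} does this for any finite group of linear isometries.

\begin{definition}
Let $V$ be a Euclidean space and $G\leq\operatorname{O}(V)$ a finite group, and give $V/G$ the metric $d(x,y):=\min_{g\in G}\|x-gy\|$.
\begin{itemize}
\item[(a)]
The \textbf{max filter} with \textbf{template} $t\in V$ is $\mf{t}{x}:=\max_{g\in G}\langle gt,x\rangle$.
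A finite list of templates $t^1,\dots,t^M$ defines the \textbf{max filter bank} $\Phi(x):=\{\mf{t^i}{x}\}_{i=1}^M$.
\item[(b)]
The \textbf{optimal condition number} $\kappa(G)$ is the infimum of $C/c$ over all banks and all $C\geq c>0$ such that $c\,d(x,y)\leq\|\Phi(x)-\Phi(y)\|_2\leq C\,d(x,y)$ for every $x,y\in V$.
\end{itemize}
We write $\kappa(n,k)$ for $\kappa(G)$ when $G=S_n$ permutes the entries of $(\R^k)^n$.
\end{definition}

Mixon and Packer computed $\kappa(G)$ for every finite reflection group.
For the three classical families, the answer is linear in the rank:

\begin{proposition}[Theorems~6 and~7 in~\cite{MP}]
\label{prop.line}
It holds that $\kappa(n,1)=\kappa(A_{n-1})=(\frac2\pi+o(1))n$, while $\kappa(B_n)$ and $\kappa(D_n)$ are both $(\frac4\pi+o(1))n$.
\end{proposition}

Clouds in $\R^k$ are $k$ copies of clouds on the line, with the group acting diagonally.
Does the linear growth in Proposition~\ref{prop.line} survive the passage to several copies?
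There is reason to expect so.
The analysis in~\cite{MP} takes place near a generic point, and there the copies do not interact: using the optimal templates in each coordinate gives a map that is linear, with condition number $\kappa(n,1)$, near any cloud without ties in its coordinates.
Moreover, we will see that no individual pair of clouds obstructs linear growth when $k$ is fixed.

Nevertheless, the answer is no.
For fixed $k\geq2$, we prove
\[
n^{19/18}\lesssim\kappa(n,k)\lesssim n^{\frac32-\frac1{2k+2}}\log n,
\]
and the lower bound extends to two or more copies of $B_n$ and $D_n$.
The exponents do not match, and we leave the true exponent open.

To our knowledge, the best bounds previously available were $n\lesssim\kappa(n,k)\lesssim n^3$.
The first follows by restricting to a line.
The general estimate of Mixon and Qaddura~\cite{MQ} is of order roughly $(n!)^{5/2}$, but one does better by sorting one-dimensional projections of the cloud~\cite{BHS}.
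Dym et al.~\cite{DWTLB} obtain distortion $O(n^2)$ in this way, and applying the optimal templates of~\cite{MP} to each sorted projection yields a max filter bank of distortion $O(n^3)$.
They also show that sorted projections have distortion $\Omega(\sqrt n)$, so multiplying the two distortions cannot give a bound below $n^{3/2}$.
Our upper bound analyzes such a composition as a whole.
In related work, Tsoukanis~\cite{Ts} finds that Gaussian templates have limiting distortion $\Theta(n^{3/2})$ already on the line, and Anderson~\cite{An} studies how the distortion of unrestricted Hilbert embeddings depends on the number of copies.
We do not allow a linear layer after the bank, as in~\cite{CIMW}.

Section~\ref{sec.background} collects facts about optimal transport.
Section~\ref{sec.main} states the main results and reduces the lower bound to the construction of one random pair of clouds.
The remaining sections contain the proofs.

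\section{Background on optimal transport}
\label{sec.background}

Unless stated otherwise, $G=S_n$ and $V=(\R^k)^n$, so that templates are clouds too.
We identify a cloud $x$ with the measure $\sum_i\delta_{x_i}$ and write $x(u):=\sum_iu(x_i)$.
The Legendre transform of $u$ is denoted by $u^*$.
The following is linear programming duality for the assignment problem; see Chapter~2 of~\cite{Vi}.

\begin{proposition}
\label{prop.duality}
For any clouds $t$ and $x$,
\[
\mf{t}{x}=\min\big\{x(u)+t(u^*):u\colon\R^k\to\R\text{ convex}\big\}.
\]
If $u$ is a minimizer and $\pi\in S_n$ maximizes $\sum_i\langle t_{\pi(i)},x_i\rangle$, then $t_{\pi(i)}\in\partial u(x_i)$ for every $i$.
\end{proposition}

We call a minimizer a \textbf{potential} of $x$ for the template $t$.
If $u_x$ and $u_y$ are potentials of $x$ and $y$, then using each as a competitor for the other cloud gives
\begin{equation}
\label{eq.sandwich}
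(y-x)(u_y)\leq\mf{t}{y}-\mf{t}{x}\leq(y-x)(u_x).
\end{equation}

Given a convex $u$ and a segment $e$ from $e^-$ to $e^+$ of length $|e|$, let $\osc_eu\geq0$ denote the total increase of the unit-speed derivative of $u$ along the interior of $e$.
For $s\in[0,1]$, comparing difference quotients gives
\begin{equation}
\label{eq.chord}
0\leq(1-s)u(e^-)+su(e^+)-u\big((1-s)e^-+se^+\big)\leq s(1-s)|e|\osc_eu.
\end{equation}
If $u$ is $\lambda$-Lipschitz on a convex set, then any collinear segments in that set with disjoint interiors satisfy
\begin{equation}
\label{eq.telescope}
\sum_e\osc_eu\leq2\lambda.
\end{equation}

We also use Birkhoff's theorem: the extreme doubly stochastic matrices are the permutation matrices, and the extreme doubly substochastic matrices are the partial permutation matrices.
Constants hidden by $\lesssim$ are universal in Sections~\ref{sec.main} and~\ref{sec.lower}, and they depend on $k$ in Section~\ref{sec.upper}.

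\section{Main results and key reductions}
\label{sec.main}

\begin{theorem}
\label{thm.main}
Suppose $n\geq2$ and $k\geq2$.
\begin{itemize}
\item[(a)]
There is a universal constant $c_0>0$ such that $\kappa(n,k)\geq c_0n^{19/18}$.
\item[(b)]
There is a constant $C_k$ depending only on $k$ such that $\kappa(n,k)\leq C_kn^{\frac32-\frac1{2k+2}}\log n$.
\end{itemize}
\end{theorem}

Neither part restricts the number of templates.
Our second result shows that linear growth is restored, for fixed $k$, when the template may depend on the pair of clouds.
In other words, the excess in Theorem~\ref{thm.main}(a) disappears when all unit templates are combined in the supremum norm.

\begin{theorem}
\label{thm.pair}
Suppose $n\geq2$ and $k\geq1$.
For all clouds $x,y\in(\R^k)^n$,
\[
\max_{\|t\|\leq1}\big|\mf{t}{x}-\mf{t}{y}\big|\geq\frac{d(x,y)}{8\sqrt k\,n}.
\]
If $k\geq2$, there are clouds for which the left-hand side is at most $\sin(\frac\pi{2n})\,d(x,y)$ and $d(x,y)>0$.
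\end{theorem}

\begin{corollary}
\label{cor.classical}
If $G$ is $A_{n-1}$, $B_n$ or $D_n$, acting diagonally on $k\geq2$ copies of its standard representation, then $\kappa(G)\geq c_0n^{19/18}$.
\end{corollary}

\begin{proof}
We turn a bank for $G$ with Lipschitz bounds $c$ and $C$ into a bank for $S_n$ with the same bounds.
The group $A_{n-1}$ acts on clouds of mean zero, so it suffices to append the $k$ templates $\frac c{\sqrt n}(v,\dots,v)$ with $v$ in an orthonormal basis.

The groups $B_n$ and $D_n$ act on $(\R^k)^n$ by signed permutations.
Choose a nonzero $v\in\R^k$ that is not orthogonal to any nonzero vector of the form $t_j$ or $t_j\pm t_{j'}$, with $t$ a template of the bank.
Put $p:=(v,\dots,v)$.
To maximize $\langle\cdot,p\rangle$ over $Gt$, one signs each entry to have nonnegative inner product with $v$, except that a parity constraint may force the reversal of one entry with the smallest inner product.
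By the choice of $v$, the maximizers form a single orbit $S_nt'$.
Also, the stabilizer of $p$ is $S_n$.
Thus for fixed $x,y$ and large $T$, the $G$-distance between $Tp+x$ and $Tp+y$ is the $S_n$-distance between $x$ and $y$, and the $G$-filter of $Tp+x$ with template $t$ is $T\langle t',p\rangle+\mf{t'}{x}$.
The templates $t'$ form the desired bank.
\end{proof}

We now begin the proof of Theorem~\ref{thm.main}(a).
Restricting a bank to planar clouds gives the bank of the projected templates, so $\kappa(n,k)\geq\kappa(n,2)$, and we may take $k=2$.
Since $\kappa\geq1$, we may also assume $n\geq200\cdot3^9$.
Put $m:=\lfloor n/20\rfloor$, and define the \textbf{size} $\lambda(t)$ of a template to be $8$ times the $4m$th largest of $\|t_1\|_\infty,\dots,\|t_n\|_\infty$.

\begin{lemma}\
\label{lem.size}
\begin{itemize}
\item[(a)]
If the bank with templates $t^1,\dots,t^M$ has upper Lipschitz bound $C$, then $\sum_i\lambda(t^i)^2\leq256C^2/m$.
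\item[(b)]
If $x$ has at least $n/5$ points at each corner of $[-2\rho,2\rho]^2$, then every potential of $x$ for $t$ is $\lambda(t)$-Lipschitz on $[-\rho,\rho]^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For each of the four signed coordinate vectors $v$, let $x^v$ consist of $m$ copies of $v$ and $n-m$ copies of $0$.
Given $t$, some such $v$ satisfies $\langle t_j,v\rangle\geq\lambda(t)/8$ for at least $m$ indices $j$, and then $\mf{t}{x^v}\geq m\lambda(t)/8$.
Since $\Phi(0)=0$, we get
\[
\frac{m^2}{64}\sum_i\lambda(t^i)^2\leq\sum_v\|\Phi(x^v)\|^2\leq4C^2m.
\]

For (b), fewer than $n/5$ entries of $t$ satisfy $\|t_j\|_\infty>\lambda(t)/8$.
By Proposition~\ref{prop.duality}, a potential $u$ therefore has a subgradient with $\ell^\infty$ norm at most $\lambda(t)/8$ at each corner $p$.
Hence $u(z)\geq u(p)-\rho\lambda(t)$ throughout the large square.
The maximum of $u$ on this square is attained at a corner, so $u$ varies there by at most $\rho\lambda(t)$.
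The small square lies at distance $\rho$ from the boundary of the large one, and convexity gives the claim.
\end{proof}

The heart of the matter is a random pair of clouds that no template separates well.

\begin{lemma}
\label{lem.random pair}
For $n\geq200\cdot3^9$, there are random clouds $x,y\in(\R^2)^n$, defined on an event $\mathcal G$ of probability at least $1/3$, such that $d(x,y)\geq1$ on $\mathcal G$ and every template $t$ satisfies
\[
\E\Big[1_{\mathcal G}\big|\mf{t}{x}-\mf{t}{y}\big|^2\Big]\lesssim\lambda(t)^2n^{-10/9}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a)]
If a bank has Lipschitz bounds $c$ and $C$, then Lemmas~\ref{lem.random pair} and~\ref{lem.size}(a) give
\[
\frac{c^2}3\leq\E\big[1_{\mathcal G}\|\Phi(x)-\Phi(y)\|^2\big]\lesssim n^{-10/9}\sum_i\lambda(t^i)^2\lesssim C^2n^{-19/9}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem.random pair}}
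\label{sec.lower}

We place points densely along two disjoint networks of wires.
To pass from $x$ to $y$, we move one point from the second network to the first, which forces $d(x,y)\geq1$.
We disguise this move by sliding the other points slightly, so as to imitate a unit flow in the opposite direction.
The flow must jump between the networks, and we spread it over many gaps.
Each gap leaves a small error with a random sign, and we show that no template correlates with these signs.
The use of dense chains of points as wires is borrowed from Andoni, Naor and Neiman~\cite{ANN}.

\subsection{Near-minimizers do not correlate with random signs}

The potential of $x$ depends on the signs, so cancellation is not automatic.
We rely on the familiar principle that a random linear perturbation stabilizes a minimizer (compare the isolation lemma~\cite{MVV}), in the following form.

\begin{lemma}
\label{lem.perturb}
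Let $\mathcal U$ be a nonempty set, let $\Lambda\colon\mathcal U\to\R$ be bounded below, and let $X\colon\mathcal U\to\R^L$ satisfy $\|X\|_1\leq\alpha$ and $\|X\|_2\leq\beta$ pointwise.
Fix $K,\epsilon>0$ and $\eta\geq0$.
Draw $\theta\in(\R/2\pi\mathbb Z)^L$ and $\sigma\in\{\pm1\}^L$ uniformly and independently, and put
\[
H_\theta(u):=\Lambda(u)+K\sum_a\cos\theta_a\,X_a(u).
\]
There is a random variable $Y\geq0$ with $\E Y^2\leq4\beta^2$ such that every $u\in\mathcal U$ with $H_\theta(u)\leq\inf H_\theta+\eta$ satisfies
\[
\Big|\sum_a\sigma_a\sin\theta_a\,X_a(u)\Big|\leq Y+\frac\eta{K\epsilon}+\frac{\alpha\epsilon}2.
\]
\end{lemma}

\begin{proof}
The function $F(\theta):=\inf_{\mathcal U}H_\theta$ is $K\beta$-Lipschitz.
For each $s$, the point $\theta+s\sigma$ is uniform and independent of $\sigma$.
If $F$ is smooth, then Cauchy--Schwarz gives
\[
\E|F(\theta\pm\epsilon\sigma)-F(\theta)|^2
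\leq\epsilon\int_0^\epsilon\E\langle\nabla F(\theta\pm s\sigma),\sigma\rangle^2\,ds
=\epsilon^2\,\E\|\nabla F(\theta)\|^2
\leq(K\epsilon\beta)^2,
\]
and the resulting bound holds in general by mollification.
Thus $Y:=(K\epsilon)^{-1}\sum_\pm|F(\theta\pm\epsilon\sigma)-F(\theta)|$ satisfies $\E Y^2\leq4\beta^2$.
For $u$ as in the statement, Taylor's theorem gives
\[
F(\theta\pm\epsilon\sigma)\leq H_{\theta\pm\epsilon\sigma}(u)
\leq F(\theta)+\eta\mp K\epsilon\sum_a\sigma_a\sin\theta_a\,X_a(u)+\tfrac12K\epsilon^2\alpha.
\]
Rearrange for both choices of sign.
\end{proof}

\subsection{The networks}

Let $r\geq3$ be the largest odd integer with $200r^9\leq n$, and put $q:=r^2$ and $L:=q^3$.
Let $s_i:=(3q+2)i$, $o:=(0,0)$ and $o':=(s_{q-1}+3q+1,3q+1)$.
For each of the $L$ triples $a=(i,j,l)$ with $0\leq i<q$ and $1\leq j,l\leq q$, define
\[
z_a:=(s_i+3l-1,\,3j-1),\qquad z_a^\pm:=z_a\pm(1,0).
\]
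Let $\gamma_a$ be the following path in the grid $\mathbb Z^2$, all of whose steps go right or up:
\begin{align*}
o&\to(s_i,0)\to(s_i,3j-2)\to(s_i+3l-2,3j-2)\to z_a^-\to z_a^+\\
&\to(s_i+3l,3j)\to(s_i+3q+1,3j)\to(s_i+3q+1,3q+1)\to o'.
\end{align*}
In order, we call its nine segments a \textbf{bus}, a \textbf{tooth}, a \textbf{finger}, a \textbf{stub}, the \textbf{channel}, a stub, a finger, a tooth and a bus.
Let $\mathcal A$ be the union over $a$ of the first four segments, and $\mathcal B$ the union of the last four.
These are two interlocking combs whose teeth are again combs.

We claim that $\mathcal A$ and $\mathcal B$ have no common vertex and contain no $z_a$.
Write a vertex as $(s_i+s,h)$ with $0\leq s\leq3q+1$.
On $\mathcal A$, we have $h\leq3q-1$, and $s\leq3q-2$ unless $h=0$.
On $\mathcal B$, we have $h\geq2$, and $s\geq3$ unless $h=3q+1$.
So a common vertex lies on no bus or tooth, and the same is true of $z_a$.
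Modulo $3$, the fingers and stubs of $\mathcal A$ have $h\equiv1$ or $(s,h)\equiv(1,2)$, those of $\mathcal B$ have $h\equiv0$ or $(s,h)\equiv(0,2)$, and $z_a$ has $(s,h)\equiv(2,2)$.
This proves the claim.

Draw $\theta$ and $\sigma$ as in Lemma~\ref{lem.perturb}, and put $Z:=\sum_a|\sin\theta_a|$.
Since $\E Z=2L/\pi$ and $Z\leq L$, the event $\mathcal G:=\{Z\geq L/4\}$ has probability at least $\frac2\pi-\frac14>\frac13$.
On $\mathcal G$, define weights $w_a\geq0$ and signs $\tau_a$ by
\[
\tau_aw_a=\sigma_a\sin\theta_a/Z,\qquad\text{so that}\qquad\sum_aw_a=1,\qquad w_a\leq4/q^3.
\]
If $\tau_a=-1$, attach the \textbf{half-channel} $[z_a^-,z_a]$ to $\mathcal A$, and if $\tau_a=1$, attach the half-channel $[z_a,z_a^+]$ to $\mathcal B$.
The enlarged networks $\mathcal A'$ and $\mathcal B'$ are vertex-disjoint subgraphs of the grid, so they are at distance at least $1$.

Orient each unit edge to the right or upward.
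Give an edge $e$ of $\mathcal A\cup\mathcal B$ the flux $J_e:=\sum_{a:e\subseteq\gamma_a}w_a$, and give the half-channel at $z_a$ the flux $2w_a$.
All fluxes lie in $[0,1]$.
Put
\[
X_a(u):=u(z_a^-)-2u(z_a)+u(z_a^+).
\]
Twice the increment of $u$ along the half-channel at $z_a$ equals $u(z_a^+)-u(z_a^-)+\tau_aX_a(u)$.
Telescoping along each $\gamma_a$ therefore gives
\begin{equation}
\label{eq.flow}
\sum_{e\subseteq\mathcal A'\cup\mathcal B'}J_e\big(u(e^+)-u(e^-)\big)=u(o')-u(o)+\sum_a\tau_aw_aX_a(u).
\end{equation}
Finally, assign each edge a number $N_e$ according to its type, as in the following table.
The middle columns give upper bounds.
\begin{center}
\begin{tabular}{|l|ccc|c|}\hline
type & number of edges & lines containing them & flux $J_e$ & $N_e$\\\hline\hline
bus & $8q^2$ & $2$ & $1$ & $r^5$\\
tooth & $6q^2$ & $2q$ & $4/q$ & $r^5$\\
finger & $6q^3$ & $2q$ & $4/q^2$ & $r^3$\\
stub & $2q^3$ & $2q^2$ & $4/q^3$ & $r^3$\\
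half-channel & $q^3$ & $q$ & $8/q^3$ & $r$\\\hline
\end{tabular}
\end{center}

\subsection{The clouds}

The \textbf{beads} of an edge $e$ are the $N_e$ points $e^-+\frac j{N_e}(e^+-e^-)$ with $0\leq j<N_e$.
Put $K:=r^3$ and $\rho:=4q^2$, so that the networks lie in $[-\rho,\rho]^2$.
Let $x^\circ$ be the deterministic cloud consisting of
\begin{itemize}
\item the beads of every edge of $\mathcal A\cup\mathcal B$, and one extra point at $o'$,
\item $3K$ points at each $z_a$, and $2K$ points at each of $z_a^-$ and $z_a^+$, and
\item the remaining points, divided as evenly as possible among the corners of $[-2\rho,2\rho]^2$.
\end{itemize}
The first two items use at most $30r^9$ points, so each corner receives at least $n/5$.

We obtain $x$ from $x^\circ$ by making two changes for each $a$.
First, add the signed measure
\[
\lfloor K\cos\theta_a\rfloor\,(\delta_{z_a^-}-2\delta_{z_a}+\delta_{z_a^+}),
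\]
which leaves at least $K$ of the points from the second item at each of these three sites.
Second, with $e$ the half-channel at $z_a$, remove $\frac{r+1}2$ of these points from $e^-$ and $\frac{r-1}2$ from $e^+$, and insert the $r$ beads of $e$.

We obtain $y$ from $x$ by moving the extra point from $o'$ to $o$ and sliding every bead of every edge $e$ of $\mathcal A'\cup\mathcal B'$ forward by $J_e/N_e$.
Each bead stays on its edge.
Hence $y$ has one more point on $\mathcal A'$ than $x$ does, and all points off $\mathcal A'$ are at distance at least $1$ from it.
It follows that $d(x,y)\geq1$.

\subsection{The estimate}

Fix a template $t$ and put $\lambda:=\lambda(t)$.
Let $\mathcal U$ be the set of convex $u\colon\R^2\to\R$ that are $\lambda$-Lipschitz on $[-\rho,\rho]^2$ and have $t(u^*)<\infty$.
By Lemma~\ref{lem.size}(b), it contains the potentials of $x^\circ$, $x$ and $y$.
The function $\Lambda(u):=x^\circ(u)+t(u^*)$ is bounded below by $\mf{t}{x^\circ}$, and neither $\mathcal U$ nor $\Lambda$ depends on $\theta$ or $\sigma$.

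Take $u\in\mathcal U$.
The second differences $X_a(u)$ are nonnegative, and their sum along each of the $q$ rows of channels is at most $2\lambda$.
Thus
\begin{equation}
\label{eq.norms}
\|X(u)\|_1\leq2\lambda r^2,\qquad\|X(u)\|_2\leq2\lambda r.
\end{equation}
Next, apply \eqref{eq.chord} with $s=J_e$ to the $N_e$ equal pieces of an edge $e$.
This shows that sliding the beads of $e$ changes their total $u$-value by $J_e(u(e^+)-u(e^-))$, up to an error of at most $\frac{J_e}{N_e}\osc_eu$.
In each row of the table, the number of lines times $J_e/N_e$ is at most $8r^{-5}$.
So \eqref{eq.telescope} and \eqref{eq.flow} give, on $\mathcal G$,
\begin{equation}
\label{eq.difference}
\Big|(y-x)(u)-\frac1Z\sum_a\sigma_a\sin\theta_a\,X_a(u)\Big|\leq80\lambda r^{-5}.
\end{equation}
In particular, $|(y-x)(u)|\leq8\lambda r^{-4}+80\lambda r^{-5}\leq\lambda$.

Now compare $x(u)+t(u^*)$ with $H_\theta(u)$.
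Rounding $K\cos\theta_a$ accounts for at most $\|X(u)\|_1\leq2\lambda r^2$.
On a half-channel $e$, the inserted beads have the same number and the same mean as the removed points.
By \eqref{eq.chord} the exchange accounts for at most $\frac r4\osc_eu$, and by \eqref{eq.telescope} these terms sum to at most $\lambda r^3/2$.
Altogether, both $x(u)+t(u^*)$ and $y(u)+t(u^*)$ are within $2\lambda r^3$ of $H_\theta(u)$, uniformly over $\mathcal U$.
Consequently, the potentials $u_x$ and $u_y$ minimize $H_\theta$ to within $\eta:=4\lambda r^3$.

Apply Lemma~\ref{lem.perturb} with this $\eta$, the bounds \eqref{eq.norms} and $\epsilon:=1/r$.
For $u\in\{u_x,u_y\}$, we get
\[
\Big|\sum_a\sigma_a\sin\theta_a\,X_a(u)\Big|\leq Y+5\lambda r,\qquad\E Y^2\leq16\lambda^2r^2.
\]
Since $Z\geq r^6/4$ on $\mathcal G$, the inequalities \eqref{eq.sandwich} and \eqref{eq.difference} yield
\[
1_{\mathcal G}\big|\mf{t}{x}-\mf{t}{y}\big|\leq4r^{-6}Y+100\lambda r^{-5}.
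\]
The right-hand side has second moment $\lesssim\lambda^2r^{-10}\lesssim\lambda^2n^{-10/9}$, which proves Lemma~\ref{lem.random pair}.\qed

\section{Proof of Theorem~\ref{thm.main}(b)}
\label{sec.upper}

For a unit vector $v\in\R^k$ and $1\leq j\leq n$, consider the template with $j$ entries equal to $v$ and the rest zero.
Its max filter is the sum of the $j$ largest of the numbers $\langle x_i,v\rangle$.
(These sums describe the lift zonoid of $x$~\cite{KM}.)
Let $\Delta_j(v)$ be the value of this filter at $x$ minus its value at $y$, and put
\[
Q:=\E_v\sum_{j=1}^n\Delta_j(v)^2,
\]
with $v$ uniform on the sphere.

\begin{lemma}
\label{lem.Q}
If $n,k\geq2$ and $d(x,y)=1$, then $Q\gtrsim n^{-k/(k+1)}(\log n)^{-2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b)]
The templates have norm $\sqrt j$, so as $(x,y)$ ranges over pairs at distance $1$, the functions $v\mapsto\sum_j\Delta_j(v)^2$ take values in $[0,n^2]$.
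They form a semialgebraic family, so their subgraphs have finite VC dimension.
Empirical means converge uniformly over any bounded family with this property (Sections~2.4 and~2.6 of~\cite{VW}).
Hence there are finitely many directions over which the average of $\sum_j\Delta_j(v)^2$ is at least half the bound in Lemma~\ref{lem.Q}, for all such pairs simultaneously.
By homogeneity, the corresponding bank has distortion $\lesssim n\cdot n^{k/(2k+2)}\log n$.
\end{proof}

To prove Lemma~\ref{lem.Q}, we first show that $Q$ controls the Fourier transform of $\mu:=x-y$.

\begin{lemma}
\label{lem.fourier}
For every $T>0$,
\[
\mathcal E:=\int_{\R^k}\frac{|\hat\mu(\xi)|^2}{|\xi|^{k+1}}\,d\xi\lesssim\sqrt{nQ},
\qquad
\int_{|\xi|\leq T}|\hat\mu(\xi)|^2\,d\xi\lesssim T^{k+2}Q.
\]
\end{lemma}

\begin{proof}
Fix $v$, and let $a_1\geq\cdots\geq a_n$ and $b_1\geq\cdots\geq b_n$ be the projections of $x$ and $y$.
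Then $\Delta_j=\sum_{i\leq j}(a_i-b_i)$, and we put $\Delta_0:=0$.
Let $I_j:=[\min(a_j,b_j),\max(a_j,b_j))$ and
\[
N:=\sum_j\operatorname{sign}(a_j-b_j)1_{I_j},\qquad\text{so that}\qquad|\hat\mu(\omega v)|=|\omega||\hat N(\omega)|.
\]
By polar coordinates, Plancherel and Cauchy--Schwarz, it suffices to prove
\begin{equation}
\label{eq.1d}
\int N^2\leq8\sum_j|\Delta_j|,\qquad\int_{-T}^T|\hat N|^2\lesssim T\sum_j\Delta_j^2.
\end{equation}

Split the indices into maximal runs $j_0<j\leq j_1$ on which $\operatorname{sign}(a_j-b_j)$ is constant.
Both endpoints of $I_j$ are nonincreasing in $j$, and $\max(a_{j+1},b_{j+1})\leq\min(a_j,b_j)$ whenever the sign changes.
So different runs occupy disjoint, ordered parts of the line, and $\{j:s\in I_j\}$ is a block of $|N(s)|$ consecutive indices in one run.
For each run,
\[
\sum_{j_0<j\leq j_1}|I_j|\min(j-j_0,\,j_1+1-j)
=\sum_{0\leq i<(j_1-j_0)/2}|\Delta_{j_1-i}-\Delta_{j_0+i}|
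\leq\sum_{j=j_0}^{j_1}|\Delta_j|.
\]
The weights $\min(j-j_0,j_1+1-j)$ sum to at least $N^2/4$ over any block of $|N|$ consecutive indices.
Summing over runs gives the first inequality in \eqref{eq.1d}.

For the second, put $D(s):=\int_s^\infty N$.
Across a run, $D$ moves monotonically between $\Delta_{j_0}$ and $\Delta_{j_1}$, so $D|D|$ has total variation at most $2\sum_j\Delta_j^2$.
Since $(\alpha-\beta)^2\leq2\big|\alpha|\alpha|-\beta|\beta|\big|$ for real $\alpha$ and $\beta$, we get
\[
\int|D(s+\ell)-D(s)|^2\,ds\leq4\ell\sum_j\Delta_j^2.
\]
Take $\ell:=1/T$.
For $|\omega|\leq T$, the Fourier transform of $D(\cdot+\ell)-D$ has modulus at least $\frac\ell2|\hat N(\omega)|$, and Plancherel finishes the proof.
\end{proof}

The next two lemmas use the fact that $\mu$ is integer valued.
Relabel $y$ so that the identity matching attains
\[
W:=\min_{\pi\in S_n}\sum_i\|x_i-y_{\pi(i)}\|.
\]
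The first is a multiscale estimate in the manner of~\cite{IT}.
It uses the following identity, valid for bounded continuous $\phi$ and even probability densities $\beta_\ell$ and $\beta_{2\ell}$:
\begin{equation}
\label{eq.scales}
\mu(\phi*\beta_\ell-\phi*\beta_{2\ell})=\int(\mu*\beta_\ell)(\phi-\phi*\beta_{2\ell})-\int(\mu*\beta_{2\ell})(\phi-\phi*\beta_\ell).
\end{equation}

\begin{lemma}
\label{lem.W}
$W\lesssim\mathcal E\log n$.
\end{lemma}

\begin{proof}
Assume $W>0$.
By Kantorovich--Rubinstein duality, $W$ is the maximum of $\mu(\phi)$ over $1$-Lipschitz $\phi$.
Take a maximizer, and put $S:=\{s:\mu(\{\phi>s\})\geq1\}$ and $h(s):=|S\cap(-\infty,s]|$.
Then $h\circ\phi$ is $1$-Lipschitz, and by integrality,
\[
W\geq\mu(h\circ\phi)=\int_S\mu(\{\phi>s\})\,ds\geq\max(W,|S|).
\]
So we may assume $0\leq\phi\leq W$.

Let $\beta_\ell$ be the uniform density on the ball $B_\ell$ of radius $\ell$.
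The classical decay of Bessel functions gives $|\hat\beta_\ell(\xi)|^2\lesssim(\ell|\xi|)^{-k-1}$.
Since $|B_\ell|\,\mu*\beta_\ell$ is integer valued,
\[
\|\mu*\beta_\ell\|_1\leq|B_\ell|\,\|\mu*\beta_\ell\|_2^2\lesssim\mathcal E/\ell.
\]
Thus $|\mu(\phi*\beta_W)|\lesssim\mathcal E$.
Since $\|\phi-\phi*\beta_\ell\|_\infty\leq\ell$, the quantity \eqref{eq.scales} is also $\lesssim\mathcal E$ for every $\ell$.
Finally, $|\mu(\phi-\phi*\beta_\ell)|\leq2n\ell\leq W/2$ once $\ell\leq W/(4n)$.
Sum over the $O(\log n)$ dyadic scales in between.
\end{proof}

Bo{\l}botowski and Bouchitt\'e~\cite{BB} bound the quadratic transport cost using test functions with Lipschitz gradient.
We need a version in which the test function is also bounded and has small support.

\begin{lemma}
\label{lem.test}
If $d(x,y)=1$, there is a function $\psi$ with $\mu(\psi)\geq\frac12$ and $\|\psi\|_\infty\leq1$ whose gradient is $O(1)$-Lipschitz and whose support lies in at most $4W^2$ balls of radius $9W$.
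\end{lemma}

\begin{proof}
Note that $W\geq1$.
Call $i$ \textbf{long} if $\|x_i-y_i\|>1/(4W)$.
There are at most $4W^2$ long indices, and the others contribute at most $\frac14$ to $\sum_i\|x_i-y_i\|^2$.
Let $\delta(z)$ be the distance from $z$ to $\{x_i:i\text{ long}\}$.
Clip $2-\delta/(4W)$ to $[0,1]$ and mollify at radius $1$ to obtain $\chi$.
Then $\chi$ is $1/(4W)$-Lipschitz, has bounded Hessian, equals $1$ at $x_i$ for long $i$, and is supported in $\{\delta\leq9W\}$.

For finitely supported nonnegative measures $\nu$ and $\nu'$, define the partial transport cost
\[
P(\nu,\nu'):=\min_\gamma\Big(\int\|p-p'\|^2\,d\gamma(p,p')+\|\nu\|+\|\nu'\|-2\|\gamma\|\Big),
\]
where $\gamma\geq0$ has marginals at most $\nu$ and $\nu'$, and the norm of a measure is its total mass.
This cost is subadditive.
By Birkhoff's theorem, $P(x,y)$ is attained by a partial matching, so $P(x,y)\geq1$.
Transporting as much as possible from each $x_i$ to $y_i$ gives
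\[
P\big((1-\chi)x,(1-\chi)y\big)\leq\frac14+\sum_i|\chi(x_i)-\chi(y_i)|\leq\frac12.
\]
Hence $P(\chi x,\chi y)\geq\frac12$.
By linear programming duality, there are functions $f\leq1$ and $g\geq-1$ on the supports of $\chi x$ and $\chi y$ such that $f(p)-g(p')\leq\|p-p'\|^2$ and $(\chi x)(f)-(\chi y)(g)\geq\frac12$.
These constraints imply $\phi_-\leq\phi_+$, where
\[
\phi_-(z):=\max\Big(-1,\ \max_pf(p)-2\|z-p\|^2\Big),\qquad
\phi_+(z):=\min\Big(1,\ \min_{p'}g(p')+2\|z-p'\|^2\Big).
\]

We insert a function between them, as in Ilmanen's lemma~\cite{Il}.
Let $\Gamma$ be the convex envelope of $\phi_++2\|\cdot\|^2$, and put $\phi:=\Gamma-2\|\cdot\|^2$.
Since $\phi_-+2\|\cdot\|^2$ is convex, we have $\phi_-\leq\phi\leq\phi_+$.
Since $\phi_+-2\|\cdot\|^2$ is concave, the convex function $\frac12(\Gamma(\cdot+w)+\Gamma(\cdot-w))-4\|w\|^2$ lies below $\phi_++2\|\cdot\|^2$, and hence below $\Gamma$.
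Thus $|\phi(z+w)+\phi(z-w)-2\phi(z)|\leq4\|w\|^2$, and so $\nabla\phi$ is $4$-Lipschitz.
As $|\phi|\leq1$, the gradient is bounded as well.
Finally, $\phi\geq f$ and $\phi\leq g$ on the respective supports, so $\psi:=\chi\phi$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.Q}]
Take $\psi$ from Lemma~\ref{lem.test}.
The unit neighborhood $\Omega$ of its support has volume $\lesssim W^{k+2}$.
Now let $\beta_\ell$ be the dilate by $\ell$ of a smooth even probability density on the unit ball.
For $\ell\leq1$, the function $\psi-\psi*\beta_\ell$ is $O(\ell^2)$ and supported in $\Omega$.
The support of $\mu*\beta_\ell$ has volume $\lesssim n\ell^k$, and Lemma~\ref{lem.fourier} with the rapid decay of $\hat\beta_1$ gives $\|\mu*\beta_\ell\|_2^2\lesssim\ell^{-k-2}Q$.
Summing \eqref{eq.scales} over $\ell\in\{1,\frac12,\frac14,\dots\}$ and applying Cauchy--Schwarz, we get
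\[
\frac12\leq\mu(\psi)\lesssim\sum_\ell\ell^2\|\mu*\beta_\ell\|_{L^1(\Omega)}
\lesssim\sqrt Q\sum_\ell\ell\,\min\big(W^{k+2}\ell^{-k},\,n\big)^{1/2}.
\]
Since $k\geq2$, the minimum is at most $(W^{k+2}\ell^{-k})^{2/k}n^{1-2/k}$.
So each term of the last sum is at most $W^{1+2/k}n^{1/2-1/k}$, while the terms with $\ell\leq n^{-1/2}$ total at most $2$.
Lemmas~\ref{lem.fourier} and~\ref{lem.W} give $W^2\lesssim nQ\log^2n$, and therefore
\[
1\lesssim Q\,W^{2+4/k}n^{1-2/k}\log^2n\lesssim n^2\,(Q\log^2n)^{2+2/k}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm.pair}}

We combine sorted cuts of a doubly stochastic matrix, as in Fiedler~\cite{Fi}, with the removal of weak cuts from a fractional matching, as in Goel, Kapralov and Khanna~\cite{GKK}.

Let $\epsilon$ be the maximum in the statement.
Since $t\mapsto\mf{t}{x}$ is the support function of $\operatorname{conv}(S_nx)$, the number $\epsilon$ is the Hausdorff distance between $\operatorname{conv}(S_nx)$ and $\operatorname{conv}(S_ny)$.
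So there are doubly stochastic matrices $P$ and $P'$ with $\|x-Py\|\leq\epsilon$ and $\|y-P'x\|\leq\epsilon$.
Put
\[
z:=\begin{bmatrix}x\\y\end{bmatrix},\qquad M:=\begin{bmatrix}0&P\\P'&0\end{bmatrix},\qquad\text{so that}\qquad\|z-Mz\|^2\leq2\epsilon^2.
\]
We view $M_{ij}$ as the weight of an arc from $z_i$ to $z_j$.

Let $\zeta\in\R^{2n}$ be one of the $k$ coordinates of $z$, and let $I$ be a gap between consecutive distinct values of $\zeta$.
Since $M$ is doubly stochastic, the arcs crossing $I$ have the same total weight $c_I$ in both directions.
For the same reason, every $s\in I$ satisfies
\begin{equation}
\label{eq.cut}
F_I:=\sum_{i:\zeta_i>s}(\zeta-M\zeta)_i=\sum_{(i,j)\text{ crossing }I}M_{ij}|\zeta_j-s|.
\end{equation}
Taking $s$ to be the midpoint gives $F_I\geq c_I|I|$.
Call $I$ \textbf{weak} if $c_I<1/(4k)$.
Integrating \eqref{eq.cut} over the other gaps and applying Cauchy--Schwarz to each $F_I$ gives
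\[
\frac12\sum_{\substack{(i,j)\text{ crossing}\\\text{no weak gap}}}M_{ij}(\zeta_i-\zeta_j)^2
\leq\sum_{I\text{ not weak}}F_I|I|
\leq4k\sum_IF_I^2
\leq8kn^2\|\zeta-M\zeta\|^2.
\]

The weak gaps of all $k$ coordinates divide the points into boxes.
Let $\tilde P_{ij}$ equal $P_{ij}$ if $x_i$ and $y_j$ share a box, and $0$ otherwise.
Summing over coordinates gives
\[
\sum_{i,j}\tilde P_{ij}\|x_i-y_j\|^2\leq32kn^2\epsilon^2.
\]
We claim that there is a doubly stochastic matrix $S\leq2\tilde P$.
By the max-flow min-cut theorem, it suffices to check that $\sum_{i\in U,\,j\notin U'}2\tilde P_{ij}\geq|U|-|U'|$ for all index sets $U$ and $U'$.
Both sides are additive over boxes, so we may assume that $U$ and $U'$ index points of $x$ and $y$ in a single box, and that $|U|-|U'|\geq1$.
An arc leaving this box crosses one of at most $2k$ weak gaps, so these arcs have total weight less than $\frac12$.
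Hence
\[
\sum_{i\in U,\,j\notin U'}2\tilde P_{ij}\geq2\big(|U|-|U'|-\tfrac12\big)\geq|U|-|U'|,
\]
as claimed.
Birkhoff's theorem now gives $d(x,y)^2\leq\sum_{i,j}S_{ij}\|x_i-y_j\|^2\leq64kn^2\epsilon^2$.

For the last statement, let $x$ be the $n$th roots of unity in a plane, and let $y$ be their rotation by $\pi/n$.
Then $d(x,y)=2\sqrt n\sin(\frac\pi{2n})$.
Each point of either cloud is at distance $1-\cos(\frac\pi n)$ from the average of its two neighbors in the other, so $\epsilon\leq2\sqrt n\sin^2(\frac\pi{2n})$.\qed

\end{document}
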